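# Noisy Certification in a Duopoly with Loss-Averse Buyers: A Short Proof of the Shapiro–Vu Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro and Vu (2025) show that, in a covered Bertrand duopoly, slightly noisy certification is more profitable than accurate certification when buyers are sufficiently loss averse. They assume that the gaps between successive qualities are nondecreasing, that each quality is more than twice as likely as all lower qualities combined, and that one threshold governs certification and disclosure in both environments. This paper gives a short proof under the same assumptions. The proof groups buyers' expected losses by message and uses the fact that two certifying types are confused equally often in each direction. It needs neither derivatives nor a deformation of the quality distribution. It also extends the conclusion to every precision strictly between $3/4$ and $1$, with an explicit sufficient level of loss aversion. A separate short argument recovers their companion result for risk-neutral buyers.

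## 1 Introduction

Hygiene grades, bond ratings and inspection reports tell buyers about quality that they cannot check themselves, and all of them are sometimes wrong. Errors make a certificate less convincing, so one might expect sellers to prefer an accurate test. Competing sellers, however, earn their margins from differences in how their products are valued. Can errors enlarge those differences?

Shapiro and Vu (2025), henceforth SV, show that they can if buyers are loss averse. In their model, two privately informed sellers decide whether to buy a test and whether to reveal its outcome, and then compete in prices for a covered market. Their main general result is Proposition 5. It assumes nondecreasing quality gaps, a prior in which each quality is more than twice as likely as all lower ones together, and a common equilibrium threshold for certification and disclosure under both technologies. It concludes that a small amount of noise raises profit once loss aversion is strong enough.

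The original proof has four stages. It differentiates each expected loss at perfect precision, with different formulas for qualities above and below the certified mean. It locates conditional means by induction. It settles the case in which only the top type certifies. Finally, it reduces every other threshold to that case by repeatedly moving quality values toward one another. The effect of each move is computed in four cases and signed by minimizing a quadratic.

We replace these stages with two direct estimates that hold at any threshold above the lowest type. The key step is to collect expected losses by *message* rather than by *pair of messages*. Each message then receives a weight: the probability that the rival sends a higher message minus the probability that the rival sends a lower one. Only the top message has a negative weight.

The first estimate concerns *disclosure*. A lower certifying type receives the top outcome exactly as often as the top type receives that lower outcome. Pairing these two errors shows that the disclosed messages together make a nonnegative contribution. This makes the reduction between thresholds unnecessary.

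The second estimate concerns *silence*. Noise adds good products to the silent pool, which raises buyers' reference point and their disappointment with the bad products in that pool. A geometric series shows that this gain exceeds the cost of disclosing less often.

Together the estimates prove SV's Proposition 5 in full. Under the same assumptions, they replace its unspecified neighborhood of perfect precision by the interval $(3/4,1)$ and give an explicit bound on the loss aversion required. We also give a brief, independent proof of SV's Proposition 4, the opposite ranking for risk-neutral buyers. No result of SV is used in any proof.

## 2 Literature review

Dranove and Jin (2010) survey quality disclosure and certification. Imperfect tests are studied by De and Nabar (1991) with price-taking sellers and by Bottega and De Freitas (2019) in a Bertrand duopoly. Zhang and Li (2021) consider accurate disclosure to loss-averse buyers, and Huh, Shapiro and Ham (2023) combine noise with loss aversion under monopoly. Imprecision can also be valuable for other reasons: in Asseyer and Weksler (2024), a regulator prefers a less precise test because more sellers take it.

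The closest work is SV, whose proof is the only one of their result that we know. The model, the two profit rankings, and the separation of profit into a quality term and a loss term are theirs. Our treatment of silence also owes a step to their Lemma 4, which cuts the silent pool at its mean and compares quality gaps when only the top type certifies. Our contribution is the regrouping by message and the pairing of opposite errors, which let a single estimate for silence cover every threshold.

The other ingredients are classical. Expected Bertrand revenue is half the Gini mean difference of buyers' valuations, and our weights are those in the rank formula for that quantity (Stuart, 1954; Lerman and Yitzhaki, 1984). Buyers' expected loss is an absolute semideviation, so it can be computed on either side of the mean (see Ogryczak and Ruszczyński, 1999). The risk-neutral argument applies the principle that better information improves choices and spreads posterior means (Blackwell, 1953; Ganuza and Penalva, 2010). We derive what we need from each of these directly.

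## 3 Theoretical Framework

### 3.1 Model

We use the model of SV. Two risk-neutral sellers with zero production cost face a unit mass of buyers. Each seller privately observes his quality, drawn independently from $0<v_1<\dots<v_n$ with probabilities $q_1,\dots,q_n\in(0,1)$. Write $Q_k=q_1+\dots+q_k$.

A seller may pay a fee $c>0$ for a test of precision $\alpha$. With probability $\alpha$ the test returns his quality. With probability $\varepsilon=1-\alpha$ it *fails* and returns an independent draw from the prior. Tests are independent across sellers. Certification is *accurate* if $\alpha=1$ and *noisy* otherwise.

A symmetric profile $(C,D)$ specifies the types that certify and the outcomes that are disclosed. A seller's message is $m=j$ if he discloses outcome $v_j$, and $m=0$ if he is silent. We write $(v,m)$ for one seller's quality and message and $(v',m')$ for his rival's. For a message sent with positive probability, let $\rho_j=\Pr(m=j)$ and $\mu_j=E[v\mid m=j]$. Buyers have loss aversion $b\ge0$, and their willingness to pay (WTP) after message $j$ is

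$$
W_j=\mu_j-b\,E[(\mu_j-v)^+\mid m=j],
$$

where $z^+=\max\{z,0\}$. After both messages are observed, sellers choose nonnegative prices. As in SV, the market is covered: each buyer takes a product with the largest WTP net of price.

Equilibria are symmetric and in pure strategies. Certification, disclosure, pricing and purchasing must be optimal, and beliefs follow Bayes' rule on the path. Under accurate certification, a certificate disclosed off the path is taken at face value.

**Proposition 1.** *In the pricing subgame, a seller with WTP $W$ whose rival has WTP $W'$ earns revenue $(W-W')^+$.*

This is the usual Bertrand outcome. All propositions are proved in the Appendix. A seller's ex ante profit is therefore

$$
\Pi^\alpha=E[(W_m-W_{m'})^+]-c\Pr(v\in C). \tag{1}
$$

The *threshold profile* $l$ is $C=D=\{v_l,\dots,v_n\}$. Let $x=Q_{l-1}$ be the probability of not certifying, and let $y=1-x$. Types below $v_l$ are always silent. For $i,j\ge l$,

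$$
\begin{aligned}
\Pr(v=v_i,\ m=j)&=q_i\,(\alpha\mathbf 1\{i=j\}+\varepsilon q_j), &\qquad \rho_j&=q_j(1-\varepsilon x),\\
\Pr(v=v_i,\ m=0)&=\varepsilon xq_i, & \rho_0&=x(1+\varepsilon y).
\end{aligned} \tag{2}
$$

### 3.2 Loss-Averse Buyers: Two Types

The case $n=l=2$ isolates the role of silence. Let $\delta=v_2-v_1$. Disclosure identifies the high type, so $W_2=v_2$. A silent seller has low quality with probability $t=1/(1+\varepsilon y)$, so $W_0=v_2-t\delta-bt(1-t)\delta$. Revenue is $\rho_0\rho_2(W_2-W_0)$, and hence

$$
\Pi^\alpha-\Pi^1=\varepsilon xy\delta\left[\,by\,\frac{1-\varepsilon x}{1+\varepsilon y}-x\right].
$$

Positivity of the bracket is the condition in SV's Proposition 2. Noise has a cost of order $\varepsilon$ and a benefit of order $b\varepsilon$. The general bound below has the same form.

### 3.3 General Case

#### 3.3.1 Risk-Neutral Buyers

Let $b=0$ and $g(z)=\sum_jq_j(z-v_j)^+$. Suppose that $g(v_n)\ge c$, and let $v_r$ be the lowest type with $g(v_r)\ge c$. Denote by $\Pi_*$ the profit of threshold profile $r$ under accurate certification. This is SV's accurate-certification benchmark.

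**Proposition 2.** *Let $b=0$, $g(v_n)\ge c$ and $\alpha<1$. Every equilibrium with precision $\alpha$ has $\Pi^\alpha\le\Pi_*$. The inequality is strict if the equilibrium is a threshold profile.*

The strict statement is SV's Proposition 4. With risk-neutral buyers, the winning seller is paid, on average, his true quality advantage. Only a certified seller can earn that advantage, and an accurate test lets him collect it exactly when it is positive.

#### 3.3.2 Loss-Averse Buyers: General Case

SV impose two conditions on the quality distribution:

- **(i)** $v_{i+1}-v_i\ge v_i-v_{i-1}$ for $2\le i\le n-1$;
- **(ii)** $q_k>2Q_{k-1}$ for $2\le k\le n$.

**Proposition 3.** *Assume (i) and (ii). Fix a threshold profile $l\ge2$, used under both technologies, and let $\delta=v_l-v_{l-1}$. For all $\alpha\in[3/4,1]$ and $b\ge0$,*

$$
\Pi^\alpha-\Pi^1\ \ge\ (1-\alpha)\left[\frac{4\alpha-3}{9}\,b\,q_1\delta-2(v_n-v_1)\right]. \tag{3}
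$$

*In particular, noisy certification is strictly more profitable whenever*

$$
\frac34<\alpha<1\qquad\text{and}\qquad b>\frac{18\,(v_n-v_1)}{(4\alpha-3)\,q_1\delta}.
$$

The restriction $l\ge2$ excludes no case considered by SV. If $l=1$ and certification is accurate, type $v_1$ pays $c>0$ and earns no revenue, so the profile is not an equilibrium. Since (i) gives $\delta\ge v_2-v_1$, we obtain their result.

**Corollary 1 (SV, Proposition 5).** *Assume (i) and (ii), and suppose that the same threshold profile is an equilibrium under accurate and noisy certification. Then noisy certification is strictly more profitable for $\alpha<1$ close to $1$ and $b$ sufficiently large. It suffices that $7/8\le\alpha<1$ and $b>36(v_n-v_1)/[q_1(v_2-v_1)]$.*

The bound on $b$ in the corollary does not depend on $\alpha$, so the two parameters can be chosen in either order.

## 4 Conclusion

Under conditions (i) and (ii), at a common threshold $l\ge2$ and a precision between $3/4$ and $1$, the gain from noise can be traced to the silent pool. The expected losses that noise attaches to disclosed outcomes do not hurt sellers on balance. The added loss attached to silence benefits them in proportion to $b$, while our bound on the informational cost does not involve $b$. We have not tried to optimize the constants, and we do not claim that the conditions are necessary.

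# APPENDIX

## A Proofs

We write $E[Z;A]$ for $E[Z\mathbf 1_A]$.

**Proof of Proposition 1.** Label the sellers so that $\Delta=W-W'\ge0$. The prices $(\Delta,0)$, with indifferent buyers choosing the first seller, form an equilibrium.

In any equilibrium $(p,p')$, the first seller cannot earn more than $p'+\Delta$ and can secure any smaller amount, so he earns $p'+\Delta$. If $p'>0$, he must then serve the whole market at price $p'+\Delta$. His rival earns nothing and would gain by charging $p'/2$. Hence $p'=0$, and revenues are $\Delta$ and $0$. ∎

**Proof of Proposition 2.** In the benchmark, a silent seller earns nothing. A certified type $v$ earns $(v-v')^+$ against a certified rival. Against a silent rival, whose quality is surely lower, he earns $v-E[v'\mid v'<v_r]$. His expected revenue is thus $g(v)$. Since $g$ is nondecreasing, $\Pi_*=E[(g(v)-c)^+]$.

Now take a noisy equilibrium. If silence is on the path, it has the lowest posterior mean among on-path messages. Indeed, if $\mu_j<\mu_0$ for a disclosed $j$, then withholding $j$ would do at least as well against every rival message and strictly better against $j$. Thus $\mu_m>\mu_{m'}$ implies $v\in C$. Conditioning on the two messages gives

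$$
E[(\mu_m-\mu_{m'})^+]=E[v-v';\ \mu_m>\mu_{m'}]\le E[(v-v')^+;\ v\in C]=E[g(v);\ v\in C].
$$

The inequality holds pointwise. By (1), $\Pi^\alpha\le E[g(v)-c;\ v\in C]\le\Pi_*$.

Under a threshold profile, there is positive probability that $v=v_n$, $v'=v_1$, and every test taken returns $v_1$. On this event $m=m'$, so the two integrands in the inequality are $0$ and $v_n-v_1$. The inequality is therefore strict. ∎

**Proof of Proposition 3.** Condition (ii) says that $Q_j>3Q_{j-1}$. Hence

$$
Q_i\le3^{\,i-j}Q_j\quad(i\le j),\qquad\text{and in particular}\quad x\le Q_{n-1}\le\tfrac13,\quad y\ge\tfrac23. \tag{4}
$$

For each message $j\in\{0,l,\dots,n\}$, define its loss and its weight by

$$
\begin{aligned}
\lambda_j&=E[(\mu_j-v)^+;\ m=j]=E[(v-\mu_j)^+;\ m=j],\\
a_j&=\Pr(m>j)-\Pr(m<j).
\end{aligned} \tag{5}
$$

The two forms of $\lambda_j$ agree because $E[v-\mu_j;\ m=j]=0$. Since $W_j=\mu_j-b\lambda_j/\rho_j$, equation (1) gives

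$$
\Pi^\alpha+cy\ \ge\ \sum_{i>j}\rho_i\rho_j(W_i-W_j)\ =\ \underbrace{E[v-v';\ m>m']}_{K_0(\alpha)}+b\underbrace{\sum_ja_j\lambda_j}_{K_1(\alpha)}. \tag{6}
$$

At $\alpha=1$ this holds with equality, because then $W_j=v_j$ for $j\ge l$ and $W_0\le\mu_0<v_l$.

The two messages differ from those sent under accurate certification only if a test fails, which has probability at most $2\varepsilon$. In that case $(v-v')\mathbf 1\{m>m'\}$ changes by at most $v_n-v_1$. Therefore

$$
K_0(\alpha)-K_0(1)\ge-2\varepsilon(v_n-v_1). \tag{7}
$$

Two lemmas bound the loss term $K_1$.

**Lemma 1 (Disclosure).** *$\sum_{j\ge l}a_j\lambda_j\ge0$, with equality at $\alpha=1$.*

*Proof.* If $\alpha=1$ or $l=n$, every disclosure reveals the quality, so each $\lambda_j$ in the sum is zero. Suppose that $l<n$. Using $\mu_n\le v_n$ in the first form of (5), and then (2),

$$
\lambda_n\le E[v_n-v;\ m=n]=\sum_{j=l}^{n-1}\varepsilon q_jq_n(v_n-v_j).
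$$

For $l\le j<n$ we have $\Pr(v=v_j\mid m=j)\ge\alpha q_j/\rho_j\ge\alpha$, so $v_n-\mu_j\ge\alpha(v_n-v_j)$. Keeping only type $v_n$ in the second form of (5),

$$
\lambda_j\ge\varepsilon q_jq_n(v_n-\mu_j)\ge\alpha\,\varepsilon q_jq_n(v_n-v_j).
$$

Consequently $\sum_{j=l}^{n-1}\lambda_j\ge\alpha\lambda_n\ge\frac34\lambda_n$.

It remains to bound the weights. Since $x\le Q_{n-2}\le\frac19$ and $\varepsilon\le\frac14$, equation (2) gives, for $j\ge l$,

$$
\Pr(m<j)=1-(1-\varepsilon x)(1-Q_{j-1})\le Q_{j-1}+\tfrac1{36}.
$$

Thus $\Pr(m<n)\le\frac{13}{36}$ and $\Pr(m<n-1)\le\frac5{36}$. It follows that $a_n\ge-\frac{13}{36}>-\frac38$, and that $a_j\ge\Pr(m=n)-\Pr(m<n-1)\ge\frac12$ for $l\le j<n$. Hence

$$
\sum_{j\ge l}a_j\lambda_j\ge\tfrac12\cdot\tfrac34\lambda_n-\tfrac38\lambda_n=0.\qquad\blacksquare
$$

**Lemma 2 (Silence).** *Let $L(\alpha)=a_0\lambda_0$. Then $L(\alpha)-L(1)\ge\varepsilon q_1\delta\,(4\alpha-3)/9$.*

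*Proof.* Let $e=E[v\mid v<v_l]$ and $h=E[v\mid v\ge v_l]$, so that $h-e\ge\delta$. By (2),

$$
a_0=y(1-\varepsilon x),\qquad \mu_0=e+\frac{\varepsilon y(h-e)}{1+\varepsilon y}.
$$

Choose $k<l$ with $v_k\le e<v_{k+1}$, and set $d=E[e-v\mid v\le v_k]$. By (i), every gap between consecutive qualities up to $v_l$ is at most $\delta$. Together with (4), this gives

$$
d\le\frac{\delta}{Q_k}\sum_{i\le k}(k+1-i)q_i=\delta\,\frac{Q_k+\dots+Q_1}{Q_k}\le\delta\left(1+\tfrac13+\tfrac19+\cdots\right)=\tfrac32\delta.
$$

Types $v_1,\dots,v_k$ are always silent. Keeping only these types in the first form of (5),

$$
\lambda_0\ge\sum_{i\le k}q_i(\mu_0-v_i)=Q_k(d+\mu_0-e),
$$

with equality at $\alpha=1$, where $\mu_0=e$. Therefore

$$
L(\alpha)-L(1)\ge yQ_k\big[(1-\varepsilon x)(d+\mu_0-e)-d\big]
=\varepsilon yQ_k\left[\frac{1-\varepsilon x}{1+\varepsilon y}\,y(h-e)-xd\right].
$$

The fraction equals $1-\varepsilon/(1+\varepsilon y)$, which is at least $\alpha$. By (4), the last bracket is therefore at least

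$$
\alpha\cdot\tfrac23\,\delta-\tfrac13\cdot\tfrac32\,\delta=\frac{(4\alpha-3)\delta}{6}\ge0.
$$

The lemma follows because $yQ_k\ge\frac23q_1$. ∎

The two lemmas give $K_1(\alpha)-K_1(1)\ge\varepsilon q_1\delta(4\alpha-3)/9$. Subtracting the equality case $\alpha=1$ from (6) cancels the fee $cy$, and (7) then yields (3). ∎
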